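# Repeated time-inconsistency of optimization problems: a sharp upcrossing inequality for convex risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the optimal solution of an optimization problem can be overturned by the arrival of information alone. A decision maker chooses among finitely many fixed losses in $[0,1]$ by applying a law-invariant convex risk measure to their conditional distributions. We show that the risk of each loss crosses an interval of width $\varepsilon$ at most $\exp(O(\varepsilon^{-1/2}))$ times in expectation, uniformly over risk measures and flows of information. Hence, if the optimal choice between two losses is surely reversed on $N$ consecutive days, the margin of reversal is $O(1/\log^2N)$. Both bounds are attained, up to the implied constants, by coherent risk measures that depend on $\varepsilon$ or $N$. One coherent risk measure attains the margin for all $N$ up to a factor of order $(\log\log N)^2$. Without convexity, the choice can be surely reversed forever by a constant margin.

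## 1 Introduction

Suppose that we must pay for a product at either a fixed or a variable rate. Today the variable rate is optimal. Tomorrow some news arrives and, whatever it says, the fixed rate is optimal. Can the variable rate surely be optimal again on the next day? For how many days can this continue, and how much would we pay in total for changing our mind?

Osogami and Morimura [12] exhibit one such sure reversal for conditional tail expectation (CTE). To explain why time-inconsistency is irrational, they also recall an example of Ainslie [1], in which a hyperbolic discounter sells her coat each spring and repurchases it at a higher price each fall. The force of that example comes from repetition, as the same object changes hands indefinitely. It is not clear that uncertainty can play the role of the seasons. Conditional distributions form a martingale, so the news that causes reversals should eventually run out.

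Our main contribution is to determine how fast it runs out when the losses are bounded and the objective is a law-invariant convex risk measure (RM). We prove an upcrossing inequality that holds for all such RMs (Theorem 1). It implies that a decision maker with two fixed alternatives in $[0,1]$ pays $O(N/\log^2N)$ in expectation for switching over $N$ days (Corollary 1). For each $N$, we construct a coherent RM under which a payment of this order is made surely (Theorem 2 and Corollary 2). We then construct one coherent RM that nearly attains this order for all $N$ (Theorem 3). For CTE, in contrast, the expected total is at most 1 (Proposition 1).

## 2 Background: Law-invariant risk measures

We regard random variables as losses. An RM $\rho$ is a real function of bounded random variables on a standard atomless probability space that is monotone and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is also convex and positively homogeneous. All of our RMs are *law-invariant*, so we write $\rho(\mu)$ for the risk of a loss with law $\mu$.

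Let $\mathcal W$ be the set of continuous, concave, non-decreasing functions $w$ on $[0,1]$ with $w(0)=0$ and $w(1)=1$. Each $w\in\mathcal W$ defines a coherent RM, called a spectral RM, whose value at a law $\mu$ on $[0,1]$ is
$$\rho_w(\mu)=\int_0^1 w\big(\mu((x,1])\big)\,dx .$$
CTE with tail probability $\alpha$ corresponds to $w(z)=\min(z/\alpha,1)$. Maxima and countable convex combinations of coherent RMs are coherent.

We use the following representation, due to Kusuoka [10] in the coherent case and to [6, 8] in general; see also [5, Chapter 4]. For every law-invariant convex RM, there is $\beta:\mathcal W\to[0,\infty]$ such that
$$\rho(\mu)=\sup_{w\in\mathcal W}\{\rho_w(\mu)-\beta(w)\}. \tag{1}$$
In particular, $\rho$ is weakly lower semicontinuous, hence measurable, on the laws on $[0,1]$.

**Definition 1** *Given a filtration $(\mathcal F_n)_{n\ge0}$ and a random variable $X\in[0,1]$, let $\mu_n$ be the conditional law of $X$ given $\mathcal F_n$. The risk of $X$ at time $n$ is $\rho_n(X)\equiv\rho(\mu_n)\in[0,1]$.*

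## 3 An optimization problem that is inconsistent every day

We first show that nothing limits reversals if the RM need not be convex. For $p\in[0,1/2]$, let $\nu_p$ put probability $p$ on each of 0 and 1, and the rest on $1/2$. Let $p_0=1/4$ and $p_n=p_{n-1}\pm2^{-n-2}$, where the sign is a fair coin tossed on day $n$. Given all of the tosses, the variable payment $X$ has law $\nu_p$ with $p=\lim p_n$. Its conditional law on day $n$ is then $\nu_{p_n}$.

Notice that $p_n$ is an odd multiple of $2^{-n-2}$. Thus the set $O$ of its possible values on odd days is disjoint from the set of its possible values on even days. Writing $q_\mu$ for the quantile function, define the RM
$$\rho(\mu)=\inf_{p\in O}\ \sup_{0<u<1}\big(q_\mu(u)-q_{\nu_p}(u)\big).$$
For $\mu=\nu_{p'}$, the supremum is 0 if $p'=p$ and $1/2$ otherwise. Hence $\rho_n(X)$ is surely $1/2$ on even days and 0 on odd days. If the fixed payment is $1/4$, the optimal choice is reversed every day by a margin of $1/4$.

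## 4 Repeated time-inconsistency of an optimization problem

### 4.1 Process of optimization problems

We consider a process of optimization problems (POP) in the sense of [12], with no constraints. There is a set $\Pi$ of $k<\infty$ policies, and $\pi\in\Pi$ results in the loss $X^\pi\in[0,1]$. As in the first example of [12], the policy does not affect the information that arrives. At time $n$, the decision maker solves
$$\min_{\pi\in\Pi}\ \rho_n(X^\pi). \tag{2}$$
Let $\pi_n$ be any $\mathcal F_n$-measurable optimal solution.

**Definition 2** *The regret at time $n\ge1$ is $\Delta_n\equiv\rho_n(X^{\pi_{n-1}})-\rho_n(X^{\pi_n})\ge0$.*

Time-consistency as defined in [12] requires $\Delta_n=0$ for every choice of optimal solutions. A decision maker who regards each exchange as final will pay any fee below $\Delta_n$ to replace $\pi_{n-1}$ with $\pi_n$. Thus $\sum_n\Delta_n$ measures what can be collected from her. Because $\pi_{n-1}$ was optimal at time $n-1$,
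$$\Delta_n\le\big[\rho_n(X^{\pi_{n-1}})-\rho_{n-1}(X^{\pi_{n-1}})\big]+\big[\rho_{n-1}(X^{\pi_n})-\rho_n(X^{\pi_n})\big]. \tag{3}$$

### 4.2 Two elementary bounds

**Proposition 1** *If $\rho=\rho_w$ is spectral, then $\mathsf E\sum_{n\ge1}\Delta_n\le1$. If $\rho$ has a representation (1) in which every $w$ with $\beta(w)<\infty$ is $L$-Lipschitz, then $\mathsf E\sum_{n=1}^N\Delta_n\le kL\sqrt N/2$.*

**Proof:** For each $X^\pi$ and $x$, the process $\mu_n((x,1])$ is a martingale in $[0,1]$. If $\rho=\rho_w$, Jensen's inequality shows that $\rho_n(X^\pi)$ is a supermartingale. With $v_n$ the optimal value of (2), we get $\mathsf E\Delta_n\le\mathsf Ev_{n-1}-\mathsf Ev_n$, which telescopes.

In the second case,
$$|\rho(\mu_n)-\rho(\mu_{n-1})|\le L\int_0^1|\mu_n((x,1])-\mu_{n-1}((x,1])|\,dx.$$
The squared increments of a martingale in $[0,1]$ have expected sum at most $1/4$. The claim follows from the Cauchy–Schwarz inequality and (3). ■

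Neither argument applies to a general convex RM. A supremum over $w$ destroys the supermartingale property, and unbounded slopes let very rare events move the risk.

## 5 Bounds on repeated time-inconsistency

### 5.1 Main results

**Definition 3** *For $a<b$, the number of upcrossings $U[a,b]$ is the supremum of the integers $u$ for which there are times $n_0<\dots<n_{2u-1}$ with $\rho_{n_t}(X)\le a$ for even $t$ and $\rho_{n_t}(X)\ge b$ for odd $t$.*

Below, $C$, $C'$ and $c$ denote positive absolute constants.

**Theorem 1** *For every law-invariant convex RM, every filtration, every $X\in[0,1]$, and all $0\le a<b\le1$,*
$$\mathsf E\,U[a,b]\le\exp\big(C/\sqrt{b-a}\big).$$

**Corollary 1** *For a law-invariant convex RM, each $\rho_n(X^\pi)$ in (2) converges almost surely. Moreover, for $\varepsilon\in(0,1]$ and $N\ge2k$,*
$$\mathsf E\,\#\{n:\Delta_n\ge\varepsilon\}\le k\,e^{C'/\sqrt\varepsilon},\qquad \mathsf E\sum_{n=1}^N\Delta_n\le\frac{C'N}{\ln^2(N/k)} .$$

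Conversely, within a narrow interval, the risk can be made to follow any prescribed path.

**Theorem 2** *Let $K\ge1$, $N=2^K-1$, and $\Gamma=1/(24K^2)$. For any $\gamma_0,\dots,\gamma_N\in[0,\Gamma]$, there are a law-invariant coherent RM and a finitely valued $X\in[0,1]$ such that, with one fair coin toss revealed per day,*
$$\rho_n(X)=\tfrac12+\gamma_n\quad\text{surely, for }n=0,\dots,N .$$

Alternating $\gamma_n$ between 0 and $\varepsilon\le1/24$, with $K=\lfloor(24\varepsilon)^{-1/2}\rfloor$, gives $2^{K-1}$ sure upcrossings of $[\frac12,\frac12+\varepsilon]$. Hence the exponent in Theorem 1 has the correct order. Alternating between $\Gamma$ and 0, and offering the fixed payment $(1+\Gamma)/2$, gives the following match to Corollary 1.

**Corollary 2** *For every $N\ge1$, there is a POP with a law-invariant coherent objective and two policies, one having a constant loss, such that surely*
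$$\Delta_n=\frac1{48\lceil\log_2(N+1)\rceil^2}\qquad(n=1,\dots,N).$$

### 5.2 Upper bound

If the risk is high now and was low at an earlier time, some interval of losses must have become more likely. Lemma 1 quantifies this. Lemma 2 shows that a martingale typically exceeds its past values on only a few time scales. We will see that about $\varepsilon^{-1/2}$ intervals matter, whereas $N$ upcrossings span about $\ln N$ scales.

#### 5.2.1 Comparing two distributions

Let $\mathcal D_\ell$ be the partition of $(0,1]$ into $2^\ell$ equal intervals of the form $(u,v]$.

**Lemma 1** *Let $w\in\mathcal W$, and let $\mu,\nu$ be laws on $[0,1]$. For $J=(u,v]$, put*
$$Q(J)=w(\mu((u,1]))-w(\mu((v,1])),\qquad r(J)=\big(1-\nu(J)/\mu(J)\big)^+,$$
*with $r(J)=0$ if $\mu(J)=0$. Then $Q\ge0$, $\sum_{J\in\mathcal D_\ell}Q(J)\le1$, and*
$$\rho_w(\mu)-\rho_w(\nu)\le\sum_{\ell\ge1}2^{-\ell}\sum_{J\in\mathcal D_\ell}Q(J)\,r(J).$$

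**Proof:** The claims about $Q$ follow from monotonicity and telescoping. Fix $x\in(0,1]$. The set $(x,1]$ is the disjoint union of the right halves of those dyadic intervals whose left half contains $x$. List them from right to left as $J_1,J_2,\dots$, write $r_i=r(J_i)$, and put
$$s_i=\sum_{h\le i}\mu(J_h),\qquad s_i'=\sum_{h\le i}(1-r_h)\mu(J_h).$$
Since $s'_{i-1}\le s_{i-1}$, concavity gives
$$w(s_i')-w(s'_{i-1})\ge w\big(s_{i-1}+(1-r_i)\mu(J_i)\big)-w(s_{i-1})\ge(1-r_i)\,Q(J_i).$$
Now sum over $i$, using $\nu((x,1])\ge\sup_i s_i'$ and the continuity of $w$. We obtain
$$w(\mu((x,1]))-w(\nu((x,1]))\le\sum_iQ(J_i)\,r_i .$$
An interval in $\mathcal D_\ell$ occurs in this sum for a set of $x$ of length at most $2^{-\ell}$. Integrating over $x$ completes the proof. ■

#### 5.2.2 Time scales on which a martingale increases

Let $(M_t)$ be a nonnegative martingale and $\theta\in(0,1/2]$. We call a lag $\tau\in\{1,\dots,t\}$ *bad at $t$* if $M_{t-\tau}<(1-\theta)M_t$. Define
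$$B_t=\sum_{\tau\text{ bad at }t}\frac1\tau .$$

**Lemma 2** *For $n\ge1$ and $\lambda\ge2$,*
$$\sum_{t=1}^n\mathsf E\,(B_t-1-\ln\lambda)^+\le\frac{100\,n}{\lambda\theta^2}.$$

**Proof:** Put $\delta=\theta/2$. Call time 0 a *tick*. After a tick $a$, the next tick is the first $t>a$ with $|M_t-M_a|>\delta M_a$. Let $R_m$ be the number of ticks $a\in(m,n]$ with $M_a>M_m$. We first show
$$\mathsf E R_m\le50/\theta^2. \tag{4}$$

A nonnegative martingale is absorbed at 0, so $R_m=0$ almost surely on $\{M_m=0\}$. Let $u_0=m$, and let $u_1,u_2,\dots$ be the successive ticks after $m$, truncated at $n$. For $x>0$, define
$$g(x,y)=\sqrt x-\sqrt y+\frac{y-x}{2\sqrt x}=\frac{(\sqrt y-\sqrt x)^2}{2\sqrt x}\ge0,$$
and let $g(0,0)=0$. Optional sampling and telescoping give
$$\mathsf E\Big[\sum_ig(M_{u_i},M_{u_{i+1}})\,\Big|\,\mathcal F_m\Big]\le\sqrt{M_m}.$$
Let $x$ and $y>M_m$ be the values at two consecutive ticks. Then $q\equiv\max(\sqrt{y/x},\sqrt{x/y})\ge\sqrt{1+\delta}$. Since $\delta\le1/4$,
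$$g(x,y)=\frac{\sqrt y}2\cdot\frac{(q-1)^2}q\ge\frac{\sqrt{M_m}}{2}\cdot\frac{\delta^2}{6}.$$
This applies to every tick counted by $R_m$, except possibly the first tick after $m$. Hence $\mathsf ER_m\le1+48/\theta^2$, which implies (4).

Next, let $a(t)$ be the last tick up to and including $t$, and put $d(t)=t-a(t)+1$. Suppose that $\tau$ is bad at $t$, and let $m=t-\tau$. If $a(t)\le m$, then $M_m\ge\frac{1-\delta}{1+\delta}M_t\ge(1-\theta)M_t$, a contradiction. Thus $a(t)>m$, that is, $\tau\ge d(t)$. Also,
$$M_m<(1-\theta)(1+\delta)M_{a(t)}\le M_{a(t)},$$
so the tick $a(t)$ is counted by $R_m$.

The lags with $d(t)\le\tau<\lambda d(t)$ contribute at most $1+\ln\lambda$ to $B_t$. Group the remaining bad pairs $(t,\tau)$, $t\le n$, according to $m=t-\tau$ and $a=a(t)$. Within a group, $t$ is determined by $d=d(t)\ge1$. The condition $\tau=(a-m)+d-1\ge\lambda d$ forces $d\le(a-m)/(\lambda-1)$. Each pair has weight $1/\tau\le1/(a-m)$, so a group has total weight at most $1/(\lambda-1)\le2/\lambda$. Therefore,
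$$\sum_{t=1}^n(B_t-1-\ln\lambda)^+\le\frac2\lambda\sum_{m=0}^{n-1}R_m,$$
and (4) gives the lemma. ■

#### 5.2.3 Counting upcrossings

**Proof of Theorem 1:** Let $\varepsilon=b-a$. By monotone convergence, it suffices to bound the expected number $U$ of upcrossings up to a finite time $H$, uniformly in $H$. We first prove that, for every integer $N\ge2$,
$$\Pr(U\ge N)\le\frac{2\cdot10^4}{\sqrt\varepsilon\,\ln N}. \tag{5}$$

Let $\sigma_0$ be the first time that the risk is at most $a$, let $\sigma_1$ be the next time that it is at least $b$, and so on alternately, all truncated at $H$. Put $\nu_t=\mu_{\sigma_t}$. For each dyadic interval $J$, the process $\nu_t(J)$ is a nonnegative martingale. For $j\ge1$, let $B_t^{J,j}$ be its quantity $B_t$ with $\theta=2^{-j}$, and call the corresponding bad lags $(J,j)$-bad.

Fix an outcome in $\{U\ge N\}$ and an odd $t\le2N-1$. Choose $w$ attaining the supremum in (1) for $\nu_t$ within $\varepsilon/2$. For every odd $\tau\le t$, we have $\rho(\nu_t)\ge b$ and $\rho(\nu_{t-\tau})\le a$. Hence
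$$\rho_w(\nu_t)-\rho_w(\nu_{t-\tau})\ge\varepsilon/2 .$$
Apply Lemma 1 to $\nu_t$ and $\nu_{t-\tau}$, noticing that $Q$ does not depend on $\tau$. Every $r\in[0,1]$ satisfies $r\le\sum_{j\ge1}2^{1-j}\,\mathbb I\{r>2^{-j}\}$. With $A_j=2^{1-j/2}/\sqrt\varepsilon$, we obtain
$$1\le\sum_{\ell,j\ge1}\ \sum_{J\in\mathcal D_\ell}A_j^2\,2^{-\ell}Q(J)\ \mathbb I\{\tau\text{ is }(J,j)\text{-bad at }t\}.$$
This remains true when each coefficient is truncated at 1. The truncated coefficients $v_{J,j}=\min(1,A_j^22^{-\ell}Q(J))$ satisfy
$$\sum_{J\in\mathcal D_\ell}v_{J,j}\le y_{\ell j}\equiv\min(2^\ell,A_j^22^{-\ell}).$$

Divide the inequality by $\tau$ and sum over odd $\tau\le t$. Putting $\lambda_{\ell j}=2^\ell4^j/y_{\ell j}\ge4$, we get
$$\tfrac12\ln(t+2)\le\sum_{\ell,j}\sum_{J\in\mathcal D_\ell}v_{J,j}B_t^{J,j}\le\sum_{\ell,j}\Big[y_{\ell j}(1+\ln\lambda_{\ell j})+\sum_{J\in\mathcal D_\ell}\big(B_t^{J,j}-1-\ln\lambda_{\ell j}\big)^+\Big].$$
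The last expression does not involve $w$, and it is nonnegative for all outcomes.

Now average over the $N$ odd values of $t$ and take expectations. On the left, use $N!\ge N^{N/2}$. On the right, Lemma 2 with $n=2N-1$ bounds the averaged inner sum by $2^\ell\cdot200\cdot4^j/\lambda_{\ell j}=200\,y_{\ell j}$. Thus
$$\tfrac14\ln N\cdot\Pr(U\ge N)\le\sum_{\ell,j}y_{\ell j}\,(201+\ln\lambda_{\ell j}). \tag{6}$$

To evaluate the sum, let $D=|\ell-\log_2A_j|$. Then $y_{\ell j}=A_j2^{-D}$ and $\ln\lambda_{\ell j}\le2j+2D$. For fixed $j$ and an integer $i\ge0$, at most two values of $\ell$ have $D\in[i,i+1)$. The right side of (6) is therefore at most
$$\sum_{j\ge1}2A_j\sum_{i\ge0}2^{-i}(203+2j+2i)=\sum_{j\ge1}A_j(820+8j)\le\frac{4100}{\sqrt\varepsilon}.$$
This proves (5).

Finally, let $N_0=\lceil\exp(4\cdot10^4/\sqrt\varepsilon)\rceil$, so that $\Pr(U\ge N_0)\le1/2$ for every filtration and every $X$. For $i\ge1$, the event $\{U\ge iN_0\}$ is determined at the stopping time $\sigma=\sigma_{2iN_0-1}$. Conditioning on this event does not change the conditional laws of $X$ from time $\sigma$ onward. Applying (5) to the filtration $(\mathcal F_{(\sigma+n)\wedge H})_n$ under the conditioned measure gives
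$$\Pr(U\ge(i+1)N_0)\le\tfrac12\Pr(U\ge iN_0).$$
Hence $\mathsf EU\le2N_0\le\exp(C/\sqrt\varepsilon)$. ■

**Proof of Corollary 1:** Almost surely, every interval with rational endpoints is upcrossed finitely often, which gives convergence.

If $\Delta_n\ge\varepsilon$, then (3) shows that the risk of some policy changes by at least $\varepsilon/2$ at time $n$. It therefore jumps across one of the at most $4/\varepsilon$ intervals $[i\varepsilon/4,(i+1)\varepsilon/4]\subseteq[0,1]$, where $i$ is an integer. An interval with $U$ upcrossings is jumped across at most $2U+1$ times. The expected number of such $n$ is thus at most
$$\frac{4k}\varepsilon\big(2e^{2C/\sqrt\varepsilon}+1\big)\le k\,e^{C_1/\sqrt\varepsilon}$$
for an absolute constant $C_1$.

Because $\Delta_n\le1$, it follows that $\mathsf E\sum_{n\le N}\Delta_n\le N\varepsilon+ke^{C_1/\sqrt\varepsilon}$, which holds trivially for $\varepsilon>1$ as well. Take $\varepsilon=4C_1^2/\ln^2(N/k)$. The second term becomes $\sqrt{kN}\le16N/\ln^2(N/k)$. ■

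### 5.3 Lower bound

The construction uses every time scale that Lemma 2 allows. We devote two martingales to each binary digit of the date, so that an RM can read the date from the conditional distribution.

**Proof of Theorem 2:** Toss a fair coin at times $1,\dots,N$. A *state* $s$ at time $n$ is a sequence of $n$ tosses. For $d=0,\dots,K-1$, let $h_d^+$ and $h_d^-$ be the numbers of heads and tails among the tosses made so far at times divisible by $2^d$. Thus $h_d^++h_d^-=\lfloor n/2^d\rfloor$. The $m=2K$ processes
$$3^{h_d^\pm}\big/2^{\lfloor n/2^d\rfloor}$$
are martingales with values in $[2^{-N},2^N]$. Denote them by $Z_1,\dots,Z_m$.

Let $s,s'$ be states at times $n,n'$. We claim that, unless $n=n'$ and $Z(s)=Z(s')$,
$$Z_j(s')\le\tfrac23Z_j(s)\quad\text{for some }j. \tag{7}$$
If $n=n'$, some count is smaller at $s'$, and the corresponding ratio is at most $1/3$. If $n\ne n'$, let $d$ be the highest binary digit in which they differ. The totals $h_d^++h_d^-$ at $s$ and $s'$ then differ by exactly one. If the total is larger at $s'$, one of the two counts is not larger there, and its ratio is at most $1/2$. If the total is smaller at $s'$, one of the two counts is smaller there, and its ratio is at most $2/3$. This proves (7).

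We next define the loss. Fix any $\zeta\in(0,1]$, a freedom that we will use in Section 5.4. Put
$$\eta=\frac1{24m},\qquad z_0=1,\qquad z_j(s)=\zeta\,(\eta4^{-N})^jZ_j(s)\quad(1\le j\le m).$$
For all states $s,s'$ and $1\le j\le m$,
$$z_j(s')\le\eta\,z_{j-1}(s). \tag{8}$$
After the last toss, draw $X\in\{0,1/m,\dots,1\}$ with $\Pr(X\ge j/m\mid s)=z_j(s)$. Since the $z_j$ are martingales, the same formula gives the conditional law $\mu_s$ at every state. Hence
$$\rho_w(\mu_s)=\frac1m\sum_{j=1}^mw(z_j(s)).$$

For a state $s$ at time $n$, let $w_s$ be the piecewise linear function through $(0,0)$, $(1,1)$, and the points
$$\Big(z_j(s),\ 1-\frac j{m+1}+\gamma_n\Big),\qquad j=1,\dots,m .$$
From left to right, its pieces have increasing lengths, by (8). Their rises are $\frac1{m+1}+\gamma_n,\ \frac1{m+1},\dots,\frac1{m+1},\ \frac1{m+1}-\gamma_n$, which are nonnegative and non-increasing. Thus $w_s\in\mathcal W$, and $\rho_{w_s}(\mu_s)=\frac12+\gamma_n$.

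The slope of $w_s$ just to the right of $z_j(s)$ is at most $1/\big((m+1)(1-\eta)z_{j-1}(s)\big)$. By concavity and (8), every $s'$ and $j$ satisfy
$$w_s(z_j(s'))-w_s(z_j(s))\le\frac{2\eta}{m+1}=\frac1{12m(m+1)} .$$
The slope just to the left of $z_j(s)$ is at least $1/\big((m+1)z_j(s)\big)$. For an index $j$ satisfying (7), the same difference is therefore at most $-1/(3(m+1))$. Averaging over $j$, we find that whenever (7) holds,
$$\rho_{w_s}(\mu_{s'})\le\frac12+\gamma_n-\frac1{4m(m+1)}\le\frac12,$$
where we use $\Gamma=1/(6m^2)\le1/(4m(m+1))$.

Now let $\rho=\max_s\rho_{w_s}$, which is coherent. At $\mu_{s'}$, the states $s$ at time $n'$ with $Z(s)=Z(s')$ give the value $\frac12+\gamma_{n'}$, and all other states give at most $\frac12$. Hence $\rho(\mu_{s'})=\frac12+\gamma_{n'}$. ■

### 5.4 Extension to an unknown horizon

The RM in Corollary 2 depends on $N$. We now fix the RM first and let only the payments and the information depend on $N$.

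**Theorem 3** *There is a law-invariant coherent RM with the following property. For every $N\ge16$, some POP with this objective and two policies, one having a constant loss, surely satisfies*
$$\Delta_n\ge\frac c{(\ln N\cdot\ln\ln N)^2}\qquad(n=1,\dots,N).$$

**Proof:** For $i\ge1$, perform the construction of Section 5.3 with $K=2^i$. Take $\gamma_n=\Gamma_i\equiv4^{-i}/24$ for even $n$ and $\gamma_n=0$ for odd $n$. Call the resulting RM $\rho^{(i)}$. Let $p_i$ and $P_i$ be the smallest and the largest of its numbers $z_j(s)$, $1\le j\le m$, and put $p_0=1$.

With $\omega_i=1/(i(i+1))$, choose the parameters $\zeta$ successively so small that
$$P_i\le\omega_i\Gamma_i\,p_{i-1}/4 .$$
Define $\rho=\sum_i\omega_i\rho^{(i)}$. The weights sum to one, so $\rho$ is coherent.

Consider the laws $\mu_s$ of the $i$-th construction. Their tail probabilities $\mu_s((x,1])$, $0\le x<1$, lie in $[p_i,P_i]$. For $h<i$, the functions $w$ that define $\rho^{(h)}$ have slope at most $1/p_h\le1/p_{i-1}$. For $h>i$, they have slope at most 1 on $[P_h,1]\supseteq[p_i,1]$. In either case, $\rho^{(h)}(\mu_s)$ varies with $s$ by at most $P_i/p_{i-1}\le\omega_i\Gamma_i/4$.

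Hence every value of $\rho(\mu_s)$ at an even time exceeds every value at an odd time by at least $3\omega_i\Gamma_i/4$. A fixed payment in the middle of this gap gives $\Delta_n\ge3\omega_i\Gamma_i/8$ for all $1\le n<2^{2^i}$. To finish, take the least $i$ with $2^i\ge\log_2(N+1)$. ■

## 6 Related work

The existence of time-inconsistency is well understood. Kupper and Schachermayer [9] show that a relevant, law-invariant, time-consistent dynamic RM is entropic. Beiglböck, Pesenti, and Sylvestre [2] obtain this conclusion from two periods. These results, like the examples of [12], establish that a violation occurs. They do not bound how many violations of a given size a fixed pair of losses can produce.

Green [7] studies a decision maker who is offered new lotteries as uncertainty resolves, and relates her vulnerability to the quasi-convexity of her preferences in the distribution. Weber [14] connects weak forms of dynamic consistency with convexity under mixtures. The first part of Proposition 1 is an instance of their idea. In our setting the alternatives never change, and the RM need not be concave or convex under mixtures. Repeated reversals under successive conditioning are also known for Simpson's paradox [13], where the reversed quantities are differences of conditional probabilities.

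Föllmer and Penner [4] study the limiting behavior of time-consistent convex RMs as an analogue of martingale convergence. Bier and Engelage [3] prove merging results for convex RMs, including some time-inconsistent ones. We are not aware of an earlier upcrossing bound that is uniform over law-invariant convex RMs. For expectation, Doob's inequality gives $1/(b-a)$ in place of the bound in Theorem 1.

The second part of Proposition 1 rests on the classical $\sqrt N$ bound for the variation of a bounded martingale [11]. Dyadic chaining and the square-root supermartingale, which we use in Lemmas 1 and 2, are standard devices.

## 7 Conclusion

We have determined how long information alone can keep overturning a choice between two fixed losses in $[0,1]$. Over law-invariant convex objectives, the largest margin that can be surely sustained for $N$ days is of order $1/\log^2N$. Convexity thus rules out perpetual reversals of a fixed size, which are possible without it. However, even a single coherent RM can lead the decision maker to pay a nearly linear total, surely, for exchanging the same two payments.

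Our lower bounds rely on events of very small probability. Proposition 1 shows that steep weighting of rare events is necessary, because a bound on the slopes in (1) reduces the expected total to $O(\sqrt N)$. We do not know whether the factor $(\ln\ln N)^2$ in Theorem 3 can be removed.
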